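\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\D}{\bm{D}}
\newcommand{\E}{\bm{E}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\z}{\bm{z}}
\DeclareMathOperator{\spark}{spark}

\begin{document}

\title{A Short Proof of Unambiguous Delay-Doppler Recovery with Random Phase Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pulse Doppler radar can resolve range ambiguity by giving each pulse a random phase.
Liu, Cohen, Huang, Liu and Eldar proved that, with $P$ pulses and $Q$ ambiguity orders, the slow-time measurement matrix almost surely has spark $P-Q+2$, and deduced a sharp bound on the number of recoverable targets.
Their proof follows selected monomials through a determinant expansion by induction.
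We replace that argument with one substitution.
For a suitable quadratic phase code, every determinant in question is a Vandermonde determinant with distinct nodes, up to a factor of modulus one.
None of them is therefore the zero polynomial, and almost surely none vanishes at a random code.
We obtain the recovery conditions at full strength for both Nyquist and sub-Nyquist sampling.
They also hold for independent phases with arbitrary continuous distributions, and for the quadratic code itself.
\end{abstract}

\section{Introduction}

A pulse Doppler radar that repeats the same pulse measures delay only modulo its pulse repetition interval (PRI).
A longer PRI extends the unambiguous range, but narrows the unambiguous Doppler region.
One remedy is to transmit several trains with different PRIs and match the resulting estimates \cite{trunk}.
Another is to keep one PRI and mark each pulse with its own phase.

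Liu et al.\ \cite{liu} analyzed the second remedy for random phases.
Consider $P$ pulses, $K$ samples per PRI, and delays spread over $Q$ PRIs.
Their main result is that the slow-time measurement matrix has spark $P-Q+2$ with probability one \cite[Theorem~1]{liu}.
It follows that $\ell_0$ minimization recovers any scene with fewer than $\min\{(K+1)/2,(P-Q+2)/2\}$ targets \cite[Theorem~2]{liu}.
The difficulty is to show that certain determinants are nonzero polynomials in the code.

Two kinds of argument have been used for determinants of this type.
The first isolates a monomial that cannot cancel.
The proof in \cite{liu} groups the columns by ambiguity order, splits the Leibniz expansion in two, factors one part into smaller determinants, and applies induction on the size.
Similar arguments were given earlier for cyclic Gabor matrices.
Lawrence, Pfander and Walnut \cite{lpw} treat all minors, but use Chebotarev's theorem and need a prime dimension.
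Malikiosis \cite{malikiosis} treats the maximal minors in every dimension, using the rearrangement inequality to show that a chosen monomial arises in only one way.
From this analysis he deduces that the minors remain nonzero polynomials under the substitution $z[p]=\xi^{p^2}$, a fact on which recent constructions also rely \cite{li}.
The second kind of argument uses complex analysis.
Abreu et al.\ \cite{abreu} obtain full spark for periodized Gaussian windows in odd dimensions, by way of a sampling theorem on the torus.

In this paper, we evaluate the determinants at the single code
\begin{equation}\label{eq:chirp}
\zeta[p]=e^{j\pi p^2/(PQ)},\qquad p=0,\ldots,P-1.
\end{equation}
Delaying this code by $q$ pulses has the effect of a Doppler shift of $q/Q$ of a resolution bin.
The $PQ$ pairs of ambiguity order and Doppler bin thus become $PQ$ distinct frequencies, and each determinant becomes a Vandermonde determinant.

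The exchange of delay for frequency by a quadratic phase is classical.
It is the identity behind Bluestein's algorithm \cite{bluestein}, and it underlies systematic phase codes for weather radar \cite{sz} and synthetic aperture radar \cite{dall}.
Delay-Doppler identification is reduced to the estimation of a sum of exponentials in \cite{harms,aubel}, and chirp rates are tuned to separate delay-Doppler paths in \cite{afdm}.
For proving linear independence, the closest precedent is the substitution in \cite{malikiosis}, which there rests on the monomial analysis.
Our observation is that, for the non-cyclic shifts of \cite{liu}, the substitution makes such an analysis unnecessary.
We are not aware of an earlier proof of the theorem along these lines.

The argument offers three things.
First, it needs no expansion into monomials, no cases according to the ambiguity orders, and no induction on the matrix size.
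The only result on determinants that it quotes is Vandermonde's formula.
Second, it shows that the explicit code \eqref{eq:chirp} attains the largest possible spark.
Finally, it does not need the phases to be uniform or identically distributed.
The remaining steps are standard, and we prove them as well, so that no result of \cite{liu} is assumed.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:conditions} derives the recovery conditions.
Section~\ref{sec:example} works through a small example, and Section~\ref{sec:conclusion} concludes.
The spark theorem is proved in the Appendix.

\emph{Notation:}
Indices start at zero, and $W_N=e^{-j2\pi/N}$.
The transpose is $(\cdot)^{\mathrm T}$, and $\|\cdot\|_0$ counts nonzero entries.
The spark of a matrix is the least number of its columns that are linearly dependent.
If all columns are independent, it is the number of columns plus one.
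A distribution is called continuous if it gives probability zero to every single point.

\section{Problem Formulation}\label{sec:model}

This section recalls the noiseless, on-grid model of \cite{liu}.
We first describe the samples and then state the recovery problem in matrix form.

\subsection{Signal model}

The radar sends $P$ pulses with PRI $T_r$, and multiplies pulse $p$ by $z[p]=e^{j\phi[p]}$.
We call $\z=(z[0],\ldots,z[P-1])$ the code, and set $z[p]=0$ for $p<0$.

Each PRI is divided into $N$ delay bins.
Target $l$, for $0\le l<L$, has amplitude $\alpha_l\ne0$, delay $(q_l+n_l/N)T_r$ and Doppler frequency $p_l/(PT_r)$.
The integer triples $(n_l,q_l,p_l)$ are distinct, with $0\le n_l<N$, $0\le q_l<Q$ and $0\le p_l<P$.
The number $q_l$ is the ambiguity order.
We assume $1\le Q\le P$, since a target of order $P$ or more returns no echo during the $P$ observed PRIs.

In each PRI the receiver acquires the Fourier coefficients with $K$ distinct indices $m_0,\ldots,m_{K-1}\in\{0,\ldots,N-1\}$.
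Sampling is Nyquist if $K=N$ and sub-Nyquist if $K<N$.
After normalization, sample $k$ in PRI $b$ is
\begin{equation}\label{eq:samples}
\Y_{k,b}=\sum_{l=0}^{L-1}\alpha_l\,W_N^{m_kn_l}\,W_P^{bp_l}\,z[b-q_l].
\end{equation}

\subsection{Matrix formulation}

Represent the scene by $\tilde{\X}\in\mathbb C^{N\times PQ}$, which has $\alpha_l$ in position $(n_l,Pq_l+p_l)$ and zeros elsewhere.
Define $\A\in\mathbb C^{K\times N}$ and $\B\in\mathbb C^{P\times PQ}$ by
\begin{equation}\label{eq:AB}
\A_{k,n}=W_N^{m_kn},\qquad \B_{b,Pq+p}=W_P^{bp}\,z[b-q],
\end{equation}
where $0\le b,p<P$ and $0\le q<Q$.
Then \eqref{eq:samples} reads $\Y=\A\tilde{\X}\B^{\mathrm T}$.
We say that the scene is \emph{recovered} if $\tilde{\X}$ is the unique solution of
\begin{equation}\label{eq:l0}
\min\ \|\X\|_0\quad\text{subject to}\quad \A\X\B^{\mathrm T}=\Y.
\end{equation}

\section{Delay-Doppler Recovery Conditions}\label{sec:conditions}

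We now state the spark theorem and derive from it the recovery conditions in the two sampling regimes.
Throughout, we write
\[
u=P-Q+1.
\]

\subsection{The sub-Nyquist regime}

As noted in \cite{liu}, every code satisfies
\begin{equation}\label{eq:upper}
\spark(\B)\le u+1.
\end{equation}
For $Q=1$ this holds because $\B$ has $u$ columns.
For $Q\ge2$ we have $u\le P-1$.
Choose a nonzero solution $(w_0,\ldots,w_u)$ of the $u$ homogeneous equations
\[
\sum_{p=0}^{u}w_pW_P^{bp}=0,\qquad b=Q-1,\ldots,P-1.
\]
Since $z[b-Q+1]=0$ for $b<Q-1$, we get
\begin{equation}\label{eq:null}
\sum_{p=0}^{u}w_p\,\B_{b,P(Q-1)+p}=0,\qquad b=0,\ldots,P-1,
\end{equation}
which proves \eqref{eq:upper}.
The coefficients $w_p$ do not depend on the code.

The main theorem says that random codes attain this bound.
The case of uniform phases is \cite[Theorem~1]{liu}.

\begin{theorem}\label{thm:spark}
Let $\phi[0],\ldots,\phi[P-1]$ be independent, each with a continuous distribution on $[0,2\pi)$.
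Then $\spark(\B)=P-Q+2$ almost surely.
The same equality holds for the deterministic code \eqref{eq:chirp}.
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

The next statement is \cite[Theorem~2]{liu}, with its quantifiers made explicit.
Its proof is a direct form of the usual arguments on uniqueness of sparse solutions \cite{donoho} and on the spark of a Kronecker product \cite{jokar}.

\begin{theorem}\label{thm:recovery}
Let $\spark(\A)=K+1$, let the code be as in Theorem~\ref{thm:spark}, and let $1\le L\le NPQ$.
If
\begin{equation}\label{eq:condition}
L<\min\left\{\frac{K+1}{2},\ \frac{P-Q+2}{2}\right\},
\end{equation}
then, almost surely, all scenes with $L$ targets are recovered.

Conversely, under sub-Nyquist sampling with range ambiguity ($K<N$, $Q\ge2$), suppose that \eqref{eq:condition} fails.
Then there is a scene with $L$ targets and largest ambiguity order $Q-1$ that is not recovered for any code.
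\end{theorem}

\begin{proof}
Condition \eqref{eq:condition} says that $2L\le K$ and $2L\le u$.
Assume it, and fix a code with $\spark(\B)=u+1$.
Let $\X\ne\tilde{\X}$ have at most $L$ nonzero entries, and put $\E=\tilde{\X}-\X$.
A nonzero column of $\E$ has at most $2L\le K$ nonzero entries, so $\A\E\ne\bm0$.
Since $\E$ has at most $2L$ nonzero columns, a nonzero row of $\A\E$ has at most $2L\le u$ nonzero entries, so $\A\E\B^{\mathrm T}\ne\bm0$.
Thus $\X$ is infeasible in \eqref{eq:l0}, and $\tilde{\X}$ is recovered.
Theorem~\ref{thm:spark} now gives the first claim.

For the converse, we construct a matrix $\E$, supported on the last $P$ columns, with $1\le\|\E\|_0\le2L$ and $\A\E\B^{\mathrm T}=\bm0$ for every code.
If $2L>K$, take as its last column the coefficients of a dependence among $K+1\le N$ columns of $\A$.
Otherwise $2L>u$, and we set $\E_{0,P(Q-1)+p}=w_p$ for $0\le p\le u$ and use \eqref{eq:null}.
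In both cases all other entries are zero.

Choose a set $S$ of $L$ positions that either contains the support of $\E$ or is contained in it.
Let $\tilde{\X}$ agree with $\E$ at the positions of $S$ in that support, equal one on the rest of $S$, and vanish outside $S$.
This scene has $L$ targets, at least one of order $Q-1$.
The different matrix $\tilde{\X}-\E$ gives the same samples and has $\bigl|\|\E\|_0-L\bigr|\le L$ nonzero entries.
Hence $\tilde{\X}$ is not recovered.
\end{proof}

\subsection{The Nyquist regime}

For $K=N$, the less restrictive condition of \cite{liu} is
\begin{equation}\label{eq:nyquist}
L_n<\frac{P-Q+2}{2},\qquad n=0,\ldots,N-1,
\end{equation}
where $L_n$ is the number of nonzero entries in row $n$ of $\tilde{\X}$.
It guarantees recovery whenever $\spark(\B)=u+1$, and hence almost surely.
Indeed, $\A$ is now invertible, so a feasible $\X$ satisfies $(\X-\tilde{\X})\B^{\mathrm T}=\bm0$.
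If $\X$ and $\tilde{\X}$ differ in row $n$, they differ there in at least $u+1$ positions.
That row of $\X$ then has at least $u+1-L_n>L_n$ nonzero entries.
Summing over the rows gives $\|\X\|_0>\|\tilde{\X}\|_0$ unless $\X=\tilde{\X}$.

For $Q\ge2$ the bound \eqref{eq:nyquist} is sharp, because the construction from \eqref{eq:null} needs only $2L>u$.
It also shows why the converse in Theorem~\ref{thm:recovery} belongs to the sub-Nyquist regime.
For $K=N=2$, $P=6$ and $Q=2$, two targets violate \eqref{eq:condition} but always satisfy \eqref{eq:nyquist}.

\section{Numerical Example}\label{sec:example}

The mechanism of the proof can be checked by hand for $P=3$ and $Q=2$.
With $\omega=e^{j\pi/6}$, the code \eqref{eq:chirp} is $(1,\omega,\omega^4)$, and
\[
\B=\begin{bmatrix}
1&1&1&0&0&0\\
\omega&\omega^9&\omega^5&1&\omega^8&\omega^4\\
\omega^4&\omega^8&1&\omega&\omega^5&\omega^9
\end{bmatrix}.
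\]
Deleting the top row and dividing each column by its first remaining entry gives
\[
\begin{bmatrix}
1&1&1&1&1&1\\
\omega^3&\omega^{11}&\omega^7&\omega&\omega^9&\omega^5
\end{bmatrix}.
\]
This is a Vandermonde matrix with six distinct nodes, in which the two ambiguity orders alternate around the unit circle.
Any two columns are independent, so $\spark(\B)=3=P-Q+2$ by \eqref{eq:upper}.

\section{Conclusion}\label{sec:conclusion}

We have reproved the recovery guarantees of \cite{liu} by evaluating the relevant determinants at one quadratic phase code.
That code attains the spark $P-Q+2$ through a Vandermonde structure, and its existence forces random codes to attain it almost surely.

Like the original guarantees, these concern $\ell_0$ minimization with noiseless samples and on-grid targets.
They say nothing about conditioning.
In particular, the quadratic code places adjacent ambiguity orders only $1/Q$ of a Doppler bin apart, and we do not claim that it performs as well as a random code in noise.

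\appendix[Proof of Theorem~\ref{thm:spark}]

By \eqref{eq:upper}, it suffices to show that any $u$ columns of $\B$ are linearly independent.
Fix $u$ distinct column indices $Pq_v+p_v$, $0\le v<u$, where $0\le p_v<P$ and $0\le q_v<Q$.
The last $u$ rows of these columns form the square matrix
\[
\D(\z)=\Bigl[\,W_P^{bp_v}\,z[b-q_v]\,\Bigr]_{Q-1\le b\le P-1,\ 0\le v<u}.
\]
In these rows $0\le b-q_v\le P-1$, so none of the padded zeros occurs.
The determinant of $\D(\z)$ is a polynomial in $z[0],\ldots,z[P-1]$.
Lemma~\ref{lem:chirp} gives a point where it is nonzero, and Lemma~\ref{lem:zeros} passes to random codes.

\begin{lemma}\label{lem:chirp}
The code $\bm\zeta$ in \eqref{eq:chirp} satisfies $\det\D(\bm\zeta)\ne0$.
\end{lemma}

\begin{proof}
Put $x_v=W_{PQ}^{Qp_v+q_v}$.
The exponents $Qp_v+q_v$ are distinct integers in $[0,PQ)$, so the $x_v$ are distinct.
Expanding $(b-q)^2$ gives $\zeta[b-q]=\zeta[b]\,W_{PQ}^{bq}\,\zeta[q]$, and therefore
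\begin{equation}\label{eq:key}
W_P^{bp_v}\,\zeta[b-q_v]=\zeta[b]\;x_v^{\,b}\;\zeta[q_v].
\end{equation}
Divide row $b$ by $\zeta[b]$ and column $v$ by $x_v^{Q-1}\zeta[q_v]$.
These factors have modulus one, and what remains is the Vandermonde matrix $[x_v^{\,i}]_{0\le i,v<u}$.
Hence
\[
|\det\D(\bm\zeta)|=\prod_{0\le v<v'<u}|x_{v'}-x_v|\ne0.\qedhere
\]
\end{proof}

The second lemma is a standard fact, whose version for uniform phases is quoted in \cite{liu} from \cite{huang}.

\begin{lemma}\label{lem:zeros}
Let $f$ be a nonzero complex polynomial in $n$ variables, and let $Z_0,\ldots,Z_{n-1}$ be independent complex random variables with continuous distributions.
Then $f(Z_0,\ldots,Z_{n-1})\ne0$ almost surely.
\end{lemma}

\begin{proof}
For $n=0$, $f$ is a nonzero constant.
For $n\ge1$, view $f$ as a polynomial in its last variable.
One of its coefficients is a nonzero polynomial in the other variables, and by induction on $n$ it is almost surely nonzero at $(Z_0,\ldots,Z_{n-2})$.
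Given such values, $f$ has finitely many roots in the last variable, and the independent variable $Z_{n-1}$ avoids them almost surely.
\end{proof}

By Lemma~\ref{lem:chirp}, the chosen columns are independent for the code \eqref{eq:chirp}, and $\det\D(\z)$ is a nonzero polynomial.
By Lemma~\ref{lem:zeros} with $Z_p=e^{j\phi[p]}$, they are almost surely independent for the random code.
There are finitely many choices of $u$ columns, so almost surely this holds for all choices at once.
Thus $\spark(\B)=u+1=P-Q+2$ for the code \eqref{eq:chirp}, and almost surely for the random code.
\hfill$\square$

\end{document}
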